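# Subgame Perfect Nash Equilibrium via Costs to Move: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan proved that a learning procedure with vanishing quadratic costs to move selects a Subgame Perfect Nash Equilibrium of a Stackelberg game. They assume compact Euclidean action sets, semicontinuity conditions on the payoffs, and a follower who maximizes a concave function on a convex set. We give a short, self-contained proof of their theorem under the same assumptions, including the facts that the procedure is well-defined and that the follower's strategies converge pointwise. The proof describes all the follower's problems, perturbed and unperturbed, by one correspondence with closed graph. It uses neither Γ-convergence results nor the convergence theorem for proximal point methods.

**Keywords:** Stackelberg game; subgame perfect Nash equilibrium; cost to move; closed graph; Fejér monotonicity.

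## 1 Introduction

In a Stackelberg game $\Gamma=(X,Y,L,F)$, a *leader* chooses an action $x\in X$, and a *follower* observes $x$ and answers with an action $y\in Y$. Their payoffs, which they seek to maximize, are the real numbers $L(x,y)$ and $F(x,y)$. The follower's strategies are thus the functions from $X$ to $Y$.

If the follower is indifferent among several replies, the game may have many *subgame perfect Nash equilibria* (SPNEs). To select one, Caruso, Ceparano and Morgan [6] let the players revise their choices repeatedly, each paying a quadratic *cost to move* (see [2]) whose weight tends to zero. Their main result, [6, Theorem 3.1], concerns the games with compact action sets, semicontinuous payoffs and a concave follower's problem specified in Definition 2.1 below. It states that, if the outcomes of the revisions converge, then the limit of the strategies is an SPNE, after a possible correction at the leader's limit action. This correction goes back to Morgan and Patrone [14], who worked with Tikhonov regularization.

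The proof in [6] rests on three facts about the follower, each obtained by a different method:

(i) the revised strategies are continuous, by a stability theorem for parametric optimization and results on Γ-convergence;

(ii) they converge pointwise to best replies, by the convergence theorem for proximal point methods;

(iii) the limit outcome contains a best reply, by a direct estimate.

We regard the follower's previous action and the weight of the cost as variables, and we allow the weight to be zero. One inequality shows that the resulting correspondence of maximizers has closed graph. At positive weight this gives (i). At weight zero it gives (iii), and it shows that every cluster point in (ii) is a best reply. Since a revision never increases the distance from a best reply, convergence follows at once. The two ingredients, closedness and monotonicity of distances, are classical and are proved below. Our contribution is this way of combining them.

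Section 2 recalls the procedure and contains the analysis of the follower. Section 3 proves the theorem. Section 4 compares the argument with earlier work, and Section 5 concludes.

## 2 Constructive procedure and the follower's update

Write $M(x):=\operatorname{Arg\,max}_{y\in Y}F(x,y)$ for the set of best replies to $x$. A profile $(\bar x,\bar\varphi)\in X\times Y^X$ is an SPNE of $\Gamma$ when

**(SG1)** $\bar\varphi(x)\in M(x)$ for every $x\in X$;

**(SG2)** $L(\bar x,\bar\varphi(\bar x))\ge L(x,\bar\varphi(x))$ for every $x\in X$.

The class of games and the procedure are those of [6]. All Euclidean norms are denoted by $\|\cdot\|$.

**Definition 2.1** We write $\Gamma\in\mathcal G$ when:

- $(\mathcal A1)$ $X$ is nonempty and compact in a Euclidean space;
- $(\mathcal A2)$ $Y$ is nonempty, compact and convex in a Euclidean space;
- $(\mathcal L1)$ $L$ is jointly upper semicontinuous;
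- $(\mathcal L2)$ each function $L(x,\cdot)$ is lower semicontinuous;
- $(\mathcal F1)$ $F$ is jointly upper semicontinuous;
- $(\mathcal F2)$ whenever $x_k\to x$ in $X$ and $y\in Y$, some sequence $y_k\to y$ in $Y$ satisfies $\liminf_k F(x_k,y_k)\ge F(x,y)$;
- $(\mathcal F3)$ each function $F(x,\cdot)$ is concave.

**Procedure $(\mathcal{CM})$** Take $(\bar x_0,\bar y_0)\in X\times Y$ and two sequences of positive numbers $(\gamma_n)_{n\ge0}$ and $(\beta_n)_{n\ge0}$ tending to $+\infty$. Set $\varphi_0\equiv\bar y_0$ and, for $n\ge1$,

$$
\{\varphi_n(x)\}=\operatorname*{Arg\,max}_{y\in Y}\Big[F(x,y)-\frac{\|y-\varphi_{n-1}(x)\|^2}{2\gamma_{n-1}}\Big]\quad\text{for every }x\in X, \tag{1}
$$

$$
\bar x_n\in\operatorname*{Arg\,max}_{x\in X}\Big[L(x,\varphi_n(x))-\frac{\|x-\bar x_{n-1}\|^2}{2\beta_{n-1}}\Big]. \tag{2}
$$

For $(x,u,t)\in X\times Y\times[0,+\infty[$ define

$$
B(x,u,t):=\operatorname*{Arg\,max}_{y\in Y}\big[F(x,y)-t\|y-u\|^2\big].
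$$

This correspondence contains both the procedure and the original game. With $t_n:=1/(2\gamma_{n-1})$, which tends to $0$,

$$
\{\varphi_n(x)\}=B(x,\varphi_{n-1}(x),t_n)\qquad\text{and}\qquad M(x)=B(x,u,0)\ \text{ for every }u\in Y. \tag{3}
$$

**Lemma 2.1** (on the correspondence $B$). *Let $\Gamma\in\mathcal G$.*

*(i) The graph of $B$ is closed.*

*(ii) If $t>0$, then $B(x,u,t)$ consists of one point $p$, and $\|p-z\|\le\|u-z\|$ for every $z\in M(x)$.*

*Proof.* (i) Let $p_k\in B(x_k,u_k,t_k)$ and $(x_k,u_k,t_k,p_k)\to(x,u,t,p)$. Given $y\in Y$, choose $y_k\to y$ as in $(\mathcal F2)$. Then

$$
F(x_k,p_k)-t_k\|p_k-u_k\|^2\ \ge\ F(x_k,y_k)-t_k\|y_k-u_k\|^2 .
$$

The quadratic terms converge. Applying $(\mathcal F1)$ on the left and $(\mathcal F2)$ on the right, we obtain $F(x,p)-t\|p-u\|^2\ge F(x,y)-t\|y-u\|^2$. Hence $p\in B(x,u,t)$.

(ii) The objective is upper semicontinuous and strictly concave on the compact convex set $Y$, so it has exactly one maximizer $p$. Let $z\in M(x)$. By concavity, $F(x,\cdot)\ge F(x,p)$ on the segment from $p$ to $z$. No point of this segment can therefore be closer to $u$ than $p$ is, for it would give the objective a larger value. Thus $s\mapsto\|p-u+s(z-p)\|^2$ attains its minimum over $[0,1]$ at $s=0$, and its derivative there, $2\langle p-u,z-p\rangle$, is nonnegative. Consequently

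$$
\|z-u\|^2=\|z-p\|^2+2\langle p-u,z-p\rangle+\|p-u\|^2\ \ge\ \|z-p\|^2. \qquad\square
$$

We use the closed graph first at positive weight.

**Proposition 2.1.** *If $\Gamma\in\mathcal G$, every step of Procedure $(\mathcal{CM})$ can be carried out and every $\varphi_n$ is continuous.*

*Proof.* By Lemma 2.1, $B(\cdot,\cdot,t_n)$ is a function with closed graph and with values in the compact set $Y$, hence a continuous function. Since $\varphi_0$ is constant, (3) defines each $\varphi_n$ as a composition of continuous functions. By $(\mathcal L1)$, the objective in (2) is then upper semicontinuous on the compact set $X$, so it has a maximizer. $\square$

We now use it at weight zero.

**Proposition 2.2.** *Let $\Gamma\in\mathcal G$.*

*(i) If $n_k\to+\infty$ and $(x_k,\varphi_{n_k}(x_k))\to(x,y)$, then $y\in M(x)$.*

*(ii) For every $x\in X$, the limit $\varphi(x):=\lim_n\varphi_n(x)$ exists and belongs to $M(x)$.*

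*Proof.* (i) Along a subsequence, $\varphi_{n_k-1}(x_k)$ converges to some $u\in Y$. Since $t_{n_k}\to0$, Lemma 2.1(i) and (3) give $y\in B(x,u,0)=M(x)$.

(ii) Let $z$ be a cluster point of $(\varphi_n(x))_n$ in the compact set $Y$. By (i) with $x_k=x$, we have $z\in M(x)$. By Lemma 2.1(ii), the sequence $\|\varphi_n(x)-z\|$ is nonincreasing. It has a subsequence tending to $0$, so it tends to $0$. $\square$

## 3 SPNE existence result

Only the leader's inequality remains.

**Theorem 3.1** (Caruso, Ceparano and Morgan). *Let $\Gamma\in\mathcal G$ and let $(\bar x_n,\varphi_n)_n$ be generated by Procedure $(\mathcal{CM})$. Let $(\bar x,\bar y)$ be the limit, or more generally any cluster point, of $(\bar x_n,\varphi_n(\bar x_n))_n$. Put*

$$
\bar\varphi(x):=\begin{cases}\bar y,&\text{if }x=\bar x,\\ \lim_{n}\varphi_n(x),&\text{if }x\ne\bar x.\end{cases}
$$

*Then $(\bar x,\bar\varphi)$ is an SPNE of $\Gamma$.*

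*Proof.* Choose $n_k\to+\infty$ with $(\bar x_{n_k},\varphi_{n_k}(\bar x_{n_k}))\to(\bar x,\bar y)$. Condition (SG1) is Proposition 2.2(i) at $\bar x$ and Proposition 2.2(ii) elsewhere.

For (SG2), let $x\neq\bar x$. By (2),

$$
L(\bar x_n,\varphi_n(\bar x_n))\ \ge\ L(x,\varphi_n(x))-\frac{(\operatorname{diam}X)^2}{2\beta_{n-1}} .
$$

Let $n\to+\infty$ along $(n_k)_k$. Applying $(\mathcal L1)$ on the left and $(\mathcal L2)$ on the right, we obtain $L(\bar x,\bar y)\ge L(x,\bar\varphi(x))$. $\square$

**Remark 3.1** (on the scope of the statement) The case of a convergent sequence of outcomes is [6, Theorem 3.1], and the case of a cluster point is [6, Remark 3.4]. Cluster points exist by compactness, so every game in $\mathcal G$ has an SPNE. The proof also covers two variants noted in [6]: $\varphi_0$ may be any continuous function from $X$ to $Y$, and the leader's cost may be omitted from (2).

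**Remark 3.2** (on the use of the assumptions) Assumption $(\mathcal F2)$ is used only in Lemma 2.1(i). Convexity, concavity and the inner product are used only in Lemma 2.1(ii). Assumption $(\mathcal L2)$ is used only in the last line of the proof of Theorem 3.1.

## 4 Connections with earlier proofs and results

### 4.1 Connections with Caruso, Ceparano and Morgan

The table lists what each proof needs. Statement and formula numbers in the middle column refer to the July 2018 version of [6].

| Fact | Proof in [6] | Present proof |
|---|---|---|
| Continuity of $\varphi_n$ | Stability of $\mathcal G$ under perturbation (Remark 2.3, from [10]), then [13, Proposition 5.1] at each step of an induction | Closed graph at $t>0$ |
| Optimality of $\lim_n\varphi_n(x)$ | Extension to extended real values (Lemma 2.1), then [3, Theorem 27.1] | Closed graph at $t=0$ |
| Optimality of $\bar y$ | A separate estimate, (5)–(7) | Closed graph at $t=0$ |
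| Existence of $\lim_n\varphi_n(x)$ | [3, Theorem 27.1] | Distances from a best reply do not increase |
| Optimality of $\bar x$ | Passage to the limit in the leader's problem | The same argument |

The saving is not obtained by inserting proofs of the cited results. The usual proof of the proximal point theorem sums a descent inequality to show that the payoffs approach their maximum. That step disappears here, because the closedness already needed to define the procedure shows that cluster points are optimal. The same closedness replaces the separate estimate at $\bar x$. Nor do we have to check that the perturbed games belong to $\mathcal G$, since $(\mathcal F2)$ is applied only to $F$ itself.

Proximal selection is surveyed in [9]. The later papers [7, 8] obtain SPNEs from general sequences of perturbed Stackelberg games under convergence conditions. To apply a result of that kind to Procedure $(\mathcal{CM})$, one still has to construct the perturbed equilibria and verify those conditions. We describe [7, 8, 9] from their abstracts; our detailed comparison is with [6].

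### 4.2 Connections with parametric optimization and proximal methods

Lemma 2.1(i) is the closed-graph part of Berge's maximum theorem [4], in the semicontinuous form familiar from variational convergence [1, 13].

Lemma 2.1(ii) is the Fejér monotonicity of the proximal iteration of Martinet [12] and Rockafellar [15]. Deducing convergence from this property and one optimal cluster point is standard; see [3, Chapter 5]. Our segment argument reflects the view of a proximal step as a projection onto a level set. Daniilidis, David, Durand-Cartagena and Lemenant [11] use that view to show that proximal sequences are self-contracted, and Böhm and Daniilidis [5] give another short proof of this property. Both papers derive convergence from a bound on the length of self-contracted curves, which is not needed here.

## 5 Conclusion

For games in $\mathcal G$, the selection theorem of [6] follows from two properties of the follower's update: its graph is closed up to and including zero cost, and it never increases the distance from a best reply. These properties give the existence of the iterates, the convergence of the follower's strategies and the optimality of the limit replies. One passage to the limit for the leader completes the proof.
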